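# A Square-Root Law for Local Convergence Certificates in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information the nodes of a network must hold to confirm, by tests among neighbors, that message-passing will solve their quadratic optimization problem. Walk-summability can be confirmed from one number per node. Algorithms with feedback need only positive definiteness. We show that confirming this property for all $n\times n$ matrices of condition number at most $\kappa$ takes $\sqrt{\min\{\kappa,n\}}$ bits per node in the worst case, up to logarithmic factors. This holds for the longest label on planar graphs, and for the average label on general graphs with $O(n)$ edges. The lower bound extends to every local criterion that covers these matrices and guarantees convergence of the min-sum-min algorithm. For the min-sum algorithm, there are bounded-degree graphs on which a necessary and sufficient local criterion needs $\Omega(\sqrt n)$ bits per node, or $\Omega(\sqrt n)$ real unknowns per node if it consists of polynomial inequalities. This is so even if the matrix is known to be positive definite with condition number at most 5.

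**Keywords:** quadratic optimization, Gaussian belief propagation, min-sum-min, walk-summability, local certification.

## 1 Introduction

Message-passing algorithms let the nodes of a graph $G=(V,E)$ jointly solve

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Jx-h^\top x, \tag{1}$$

where $J$ is symmetric, has unit diagonal, and has $J_{ij}=0$ for distinct nonadjacent nodes. Node $i$ knows only $h_i$ and row $i$ of $J$. A convergence condition is therefore most useful if the nodes can check it without assembling $J$.

The classical conditions can be checked in this way. The min-sum algorithm, or Gaussian belief propagation, converges if $J$ is diagonally dominant [3], and more generally if $J$ is walk-summable [4,5]. Walk-summability means that there are numbers $v_i>0$ with

$$\sum_{j\ne i}|J_{ij}|v_j<v_i\qquad\text{for all }i. \tag{2}$$

Thus each node stores one auxiliary number and compares it with those of its neighbors.

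Later work sought weaker conditions. Su and Wu characterized the convergence of the quadratic parameters of the messages by local inequalities with one unknown per directed edge [6]. Their condition for the linear parameters, however, involves the spectral radius of a global matrix [7]. Du, Kar and Moura gave a sufficient condition designed for distributed verification [8]. Ruozzi and Tatikonda showed that $J$ is walk-summable exactly when all its graph covers are positive definite [9]. This limits tests that cannot tell a graph from its covers, but says nothing about nodes with identifiers.

A second line of work changes the algorithm. The Jacobi-relaxation algorithm [2] and the min-sum-min algorithm of Zhang and Heusdens [1] feed back the previous estimate with a weight $s<1$. Both converge for every positive definite $J$ once $s$ is close enough to 1. This raises the question of what replaces (2). Can positive definiteness be confirmed from a few numbers per node? Is there a necessary and sufficient condition of this form for the min-sum algorithm?

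In this paper, we answer both questions negatively and determine how long the labels must be for the first (see Table 1). Our constructions work for planar graphs and their generalizations with bounds on every label, and for all graphs with bounds on the total length. Our lower bounds allow identifiers, full knowledge of the graph and unlimited local computation.

**Table 1.** Label sizes for tests among neighbors, in the worst case over the stated graphs. Here $m=|E|$, and $\tilde\Theta$ hides powers of $\log(n\kappa)$.

| Property to be confirmed | Graphs | Size |
|---|---|---|
| walk-summability, by (2) | all | one number per node |
| positive definiteness, for condition number $\le\kappa$ | planar | longest label $\tilde\Theta(\sqrt{\min\{\kappa,n\}})$ bits |
| the same | all | $\tilde\Theta(\sqrt{\min\{\kappa,m\}})$ bits per edge |
| convergence of min-sum, exactly, for condition number $\le5$ | bounded degree | $\Omega(\sqrt n)$ bits per node, or real unknowns for semialgebraic tests |

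The model is that of proof-labeling schemes [10], and we use their standard cut-and-paste argument [11]. Trade-offs between label length and test radius are studied in [12,13]. Quadratic communication and memory lower bounds are known for dense linear-algebra problems [14,15]. We are not aware of earlier bounds of this kind for local certificates of positive definiteness or of message-passing convergence.

## 2 Local Certificates of Positive Definiteness

This section fixes the model and constructs the certificates, first on layered graphs and then on general graphs.

### 2.1 Certification Framework

The graph $G$ is connected, with $n\ge2$ nodes and $m$ edges. A *matrix on $G$* is a real symmetric matrix with unit diagonal whose other entries vanish outside $E$. Zero entries on edges are allowed. Let $\mathcal P(\kappa)$ be the set of positive definite matrices on $G$ with condition number at most $\kappa$. Since the diagonal is one, the spectral norm satisfies $\|J\|\ge1$, and

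$$J\succeq(\|J\|/\kappa)I\succeq I/\kappa\qquad\text{for }J\in\mathcal P(\kappa). \tag{3}$$

The nodes have distinct identifiers of $O(\log n)$ bits, and they know $n$ and $\kappa$. A *word* consists of $O(\log(n\kappa))$ bits.

**Definition 1.** *A criterion of radius $r\ge1$ consists of one test per node. The test depends on the identifiers, neighbor lists, rows of $J$ and labels of the nodes within distance $r$. A certificate for $J$ is an assignment of binary labels that passes all tests, and $J$ is accepted if it has a certificate. The criterion separates a class $\mathcal Y$ from a class $\mathcal N$ if it accepts all of $\mathcal Y$ and nothing in $\mathcal N$. Its length is that of a shortest certificate, in the worst case over $\mathcal Y$.*

We measure length either by the longest label or by the total over all nodes. The labels are not trusted: a matrix in $\mathcal N$ must fail under every assignment. In the lower bounds, the tests may also depend on $G$.

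### 2.2 Localization and Elimination

We need two tools. The first is an exact form of the IMS localization formula [16], which splits a quadratic form into overlapping pieces.

A *layering* is an integer function $\ell$ on $V$ that changes by at most one along each edge. Fix an integer $w\ge2$ and put $\omega=\pi/(2w)$. For a matrix $M$ on $G$, obtain $M^\ell$ by dividing every entry $M_{ij}$ with $\ell_i\ne\ell_j$ by $\cos\omega$. Let $S=\operatorname{diag}(\sin\omega\ell_i)$ and $C=\operatorname{diag}(\cos\omega\ell_i)$.

The $(i,j)$ entry of $SM^\ell S+CM^\ell C$ is $M^\ell_{ij}\cos(\omega(\ell_i-\ell_j))=M_{ij}$. With $\Sigma=\operatorname{diag}((-1)^{\ell_i})$, we also have

$$M^\ell-M=\Big(\frac1{\cos\omega}-1\Big)\frac{M-\Sigma M\Sigma}{2},$$

and $1/\cos\omega-1\le\omega^2/\sqrt2\le2/w^2$. This proves the first tool.

**Lemma 1.** *We have $M=SM^\ell S+CM^\ell C$ and $\|M^\ell-M\|\le2\|M\|/w^2$.*

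The second tool stores an inverse triangular factor in nested-dissection order [17]. An *elimination forest* is a rooted forest on $V$ in which every edge of the graph joins a node to one of its ancestors. Suppose that one of height $H$ exists, and that $M\succeq\lambda I$ with $\lambda=1/(2\kappa)$.

For each node $v$, let $x^v$ minimize $x^\top Mx$ among vectors supported on the subtree of $v$ with $x_v=1$. Then $(Mx^v)_i=0$ at every proper descendant $i$ of $v$, and

$$\lambda\le\lambda\|x^v\|^2\le(x^v)^\top Mx^v=(Mx^v)_v\le1 .$$

Put $\delta=\lambda^2/(4n^2)$. Node $i$ stores the list of its ancestors $v$, from the root down to $i$ itself. It also stores the values $x^v_i$, rounded toward zero with error at most $\delta/n$. It checks the following conditions.

1. Its list ends with its own identifier and the value 1, and all its values have modulus at most $1/\lambda$.
2. For each neighbor, one of the two identifier lists is a prefix of the other.
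3. $|(Mx^v)_i|\le\delta$ for each proper ancestor $v$, and $(Mx^i)_i\ge\lambda/2$.

In the third test, a neighbor contributes to $(Mx^v)_i$ exactly when its list begins with the same prefix ending at $v$. The labels just described pass, because $|M_{ij}|\le1$.

Conversely, let $M$ be arbitrary and suppose that some labels pass. The lists are distinct, and the prefix order on them defines an elimination forest. The stored values define vectors $x^v$ supported on its subtrees. Let $X$ have these vectors as columns, and consider $X^\top MX$.

If $u$ and $v$ are incomparable, their subtrees are disjoint and nonadjacent, so the $(u,v)$ entry is zero. If $u$ is a proper descendant of $v$, the entry has modulus at most $n\delta/\lambda$. Every diagonal entry is at least $\lambda/2-n\delta/\lambda$. Since $n^2\delta/\lambda=\lambda/4$, the matrix $X^\top MX$ is strictly diagonally dominant with positive diagonal. Hence $X$ is invertible and $M\succ0$. Connectivity was not used, so we obtain the following.

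**Lemma 2.** *On any induced subgraph with an elimination forest of height $H$, a criterion of radius one with $O(H)$ words per label accepts every $M\succeq I/(2\kappa)$, and it accepts only positive definite matrices.*

### 2.3 Certificates on Layered Graphs

Call $G$ *$c$-layered* if it has a layering in which any $t$ consecutive layers induce a subgraph of treewidth at most $ct$. Planar graphs are 3-layered, and graphs of bounded genus are $O(1)$-layered [18]. A graph of treewidth $\tau$ with at most $n$ nodes has an elimination forest of height $O((\tau+1)\log n)$ [19]. We cut $G$ into slabs of layers, as in Baker's technique [20].

Suppose first that $\kappa\le n$, and take $w=\lceil2\sqrt\kappa\rceil$. Each node stores its layer number, and the tests check that these numbers form a layering. Each node can then compute its row of $J^\ell$. We apply Lemma 2 to the two principal submatrices of $J^\ell$ on

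$$\{i:\sin\omega\ell_i\ne0\}\quad\text{and}\quad\{i:\cos\omega\ell_i\ne0\}.$$

If both are positive definite, then $J\succ0$ by Lemma 1.

If $J\in\mathcal P(\kappa)$, Lemma 1 and (3) give $J^\ell\succeq I/(2\kappa)$, so both submatrices are accepted. Each component of either node set lies in fewer than $2w$ consecutive layers. We may therefore take $H=O(\sqrt\kappa\log n)$.

If $\kappa>n$, some residue class of layers modulo $\lceil\sqrt n\rceil$ contains at most $\sqrt n$ nodes. Place these nodes in a chain above elimination forests of the remaining slabs. The height is $O(\sqrt n\log n)$, and Lemma 2 applies to $J$ itself. The two cases give our first theorem.

**Theorem 1.** *Fix $c$. On $c$-layered graphs, a criterion of radius one separates $\mathcal P(\kappa)$ from all matrices that are not positive definite, with $O(\sqrt{\min\{\kappa,n\}}\,\log n\,\log(n\kappa))$ bits in every label.*

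### 2.4 Certificates on General Graphs

We give two constructions for general graphs, one for small $\kappa$ and one for large $\kappa$.

*First construction.* Put $q=\lfloor\log_2n\rfloor+1$ and $w=\lceil4\sqrt{q\kappa}\rceil$. A partition of $V$ into clusters *serves* a node if the ball of radius $w$ around that node lies in one cluster. We build $q$ partitions that together serve every node, by ball growing [21].

To build one partition, call all unserved nodes active and set $G'=G$. While an active node $u$ exists, consider balls around $u$ in $G'$. Take the least $\varrho\in\{0,2w,4w,\dots\}$ such that the ball of radius $\varrho+2w$ has at most twice as many active nodes as the ball of radius $\varrho$. Then $\varrho\le2w\log_2n$. Deactivate the ball of radius $\varrho+2w$. Make the ball of radius $\varrho+w$ a cluster and delete it from $G'$. Nodes left at the end become singleton clusters.

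The ball of radius $w$ in $G$ around an active node always remains in $G'$. Hence the active nodes within distance $\varrho$ of $u$ are served. Each partition thus serves at least half of the unserved nodes, and $q$ partitions suffice. Every cluster has a spanning tree of depth $O(w\log n)$.

For partition $\alpha$, let $\partial_\alpha$ consist of the endpoints of edges between different clusters. Put $\ell_\alpha(i)=\min\{w,\operatorname{dist}(i,\partial_\alpha)\}$. The labels record these numbers and describe the spanning trees by root, parent and depth, which is checked in the usual way [10]. The tests also check that:

- each $\ell_\alpha$ is a layering and vanishes on $\partial_\alpha$;
- each node has $\ell_\alpha(i)=w$ for some $\alpha$.

Define $J_0=J$ and $J_\alpha=(J_{\alpha-1})^{\ell_\alpha}$, with diagonal matrices $S_\alpha,C_\alpha$ as in Lemma 1. The last test ensures $C_1\cdots C_q=0$. Repeated use of Lemma 1 therefore gives

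$$J=\sum_{\alpha=1}^q\Psi_\alpha J_\alpha\Psi_\alpha,\qquad \Psi_\alpha=S_\alpha C_{\alpha-1}\cdots C_1,\qquad\sum_\alpha\Psi_\alpha^2=I .$$

Since $\Psi_\alpha$ vanishes on $\partial_\alpha$, it suffices to confirm that $J_\alpha$ is positive definite on each cluster of partition $\alpha$.

For this purpose, each node stores the rows of $J_\alpha$ of itself and all its descendants, rounded by a fixed rule with error at most $1/(4n\kappa)$. It checks this list against its own row and the lists of its children. The root checks that the rounded cluster submatrix has least eigenvalue greater than $1/(4\kappa)$. This implies that the true submatrix is positive definite.

If $J\in\mathcal P(\kappa)$, then

$$\|J_\alpha-J\|\le\big((1+2/w^2)^q-1\big)\|J\|\le\|J\|/(4\kappa).$$

So $J_\alpha\succeq3I/(4\kappa)$, and all tests pass. The total length is $O(qmw\log n)=O(m\sqrt\kappa\log^{5/2}n)$ words.

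*Second construction.* Every connected graph has a spanning tree $T$ with

$$\sum_{(i,j)\in E}\operatorname{dist}_T(i,j)=O(m\log^2n),$$

by a slightly stronger bound in [22]. Root $T$, let $T_i$ be the subtree of $i$, and let $e_i$ count the edges of $G$ that leave $T_i$. The sum above equals $\sum_ie_i$.

Round $J$ to a grid of mesh $1/\operatorname{poly}(n\kappa)$ and subtract about $I/(2\kappa)$. This gives a matrix $\hat J\prec J$, with $\hat J\succeq I/(4\kappa)$ whenever $J\in\mathcal P(\kappa)$. Put $f_i(x)=\sum_j\hat J_{ij}x_ix_j$. The label of $i$ records its place in $T$ and the nonzero coefficients of a quadratic form $Q_i$. The node checks that

$$Q_i\preceq P_i:=f_i+\sum_{j\text{ child of }i}Q_j ,$$

and the root checks that its form is zero. Summing these inequalities gives $\hat J\succeq0$, and hence $J\succ0$.

For $J\in\mathcal P(\kappa)$, we choose the forms from the leaves upward. Keep a running sum, initially $\sum_if_i$, in which $P_i$ is replaced by $Q_i$ when $i$ is processed. There are two candidates for $Q_i$, and we take the one with fewer coefficients.

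The first candidate is $P_i$ itself. For the second, minimize $P_i$ over its variables in $T_i$ that meet no edge leaving $T_i$. These variables occur in no other term of the running sum, and at most $2e_i$ variables remain. Round the result to the grid and subtract a small multiple of the identity on the remaining variables. On a fine enough grid, this lowers the form by a positive semidefinite form of norm at most $1/(8n\kappa)$.

Minimization preserves a lower bound on the least eigenvalue. So the running sum stays positive definite in the uneliminated variables, every minimum exists, and the root may take the zero form. Moreover,

$$-\sum_{v\notin T_i}f_v\preceq Q_i\preceq\sum_{v\in T_i}f_v ,$$

so each coefficient fits in a word. By induction, $Q_i$ has at most $\sum_{v\in T_i}(\deg v+1)\le2m+n$ coefficients. It also has at most $4e_i^2$, and hence at most $2e_i\sqrt{2m+n}$. The total length is $O(m^{3/2}\log^2n)$ words.

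Taking the better construction yields the next theorem.

**Theorem 2.** *On every connected graph, a criterion of radius one separates $\mathcal P(\kappa)$ from all matrices that are not positive definite, with total length $O(m\sqrt{\min\{\kappa,m\}}\,\log^3n\,\log(n\kappa))$ bits.*

*Remark 1.* By [1, Theorem 1], the min-sum-min algorithm solves (1) for every accepted matrix once $s$ is close enough to 1. In this sense Theorems 1 and 2 provide the counterpart of (2) for algorithms with feedback.

## 3 Lower Bounds on the Certificate Length

We now show that the square root cannot be improved. We build a planar matrix whose two halves each encode an orthogonal matrix. Confirming positive definiteness then forces the labels to compare the two.

### 3.1 Construction of the Hard Matrices

Let $k$ be large and $p\ge1$. Take the cylindrical grid with nodes $(t,i)$, where $t\in\mathbb Z/8k\mathbb Z$ and $1\le i\le pk$. Add a center node to each square and join it to the four corners. This graph is planar, has degree at most 8, and has at most $16pk^2$ nodes. Node $(t,i)$ has *level* $t$, and the centers have half-integer levels.

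Every matrix in $SO(k)$ is a product of $2k$ tridiagonal orthogonal matrices. Indeed, the parallel Givens factorization of [23] eliminates entry $(i,j)$, $i>j$, at step $k-i+2j-1$ by rotating rows $i-1$ and $i$. The rotations of one step act on disjoint pairs of rows, and there are $2k-3$ steps. We pad with identities and fix one factorization for each matrix.

Let $A$ and $A'$ be block diagonal, each with $p$ blocks from $SO(k)$. Choose tridiagonal orthogonal matrices $O_0,\dots,O_{8k-1}$ such that

$$O_{2k-1}\cdots O_0=A,\qquad O_{6k-1}\cdots O_{4k}=-A'^\top,$$

and $O_t=I$ for all other $t$. Writing $x_t\in\mathbb R^{pk}$ for the variables of level $t$, define

$$x^\top\Lambda x=\sum_t\|x_{t+1}-O_tx_t\|^2 .$$

The substitution $x_t=O_{t-1}\cdots O_0y_t$ turns all the $O_t$ into the identity except the last, which becomes $-A'^\top A$. Diagonalizing that matrix shows that $\Lambda$ has the eigenvalues $4\sin^2((\theta+2\pi j)/(16k))$. Here $e^{\mathrm i\theta}$ ranges over the eigenvalues of $-A'^\top A$, and $0\le j<8k$. Let $\varphi(A,A')\in[0,\pi]$ be the least value of $|\theta|$. Then

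$$\lambda_{\min}(\Lambda)=\lambda(\varphi(A,A')),\qquad \lambda(\varphi):=4\sin^2\frac{\varphi}{16k}=\Theta(\varphi^2/k^2).$$

Note that $\varphi(A,A')=\pi$ exactly when $A=A'$.

The matrix $\Lambda$ couples opposite corners of the squares. We use the center variables $c_{t,i}$ to remove these couplings. For $|\mu|\le1/2$, consider the form

$$x^\top(\Lambda-\mu I)x+\sum_{t,i}\big(c_{t,i}-x_{t,i}-x_{t,i+1}-(O_t)_{i,i+1}x_{t+1,i}-(O_t)_{i+1,i}x_{t+1,i+1}\big)^2. \tag{4}$$

Each added square cancels the terms $x_{t,i+1}x_{t+1,i}$ and $x_{t,i}x_{t+1,i+1}$ of $x^\top\Lambda x$. All remaining couplings lie on edges of the planar graph. The diagonal entries of (4) lie in $[1,7]$. Rescale the variables to make them 1, and call the resulting matrix $J_\mu(A,A')$.

By (4), this matrix is congruent to $\operatorname{diag}(\Lambda-\mu I,I)$. The change of variables and its inverse have norms bounded by absolute constants. Therefore

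$$\lambda_{\min}(J_\mu(A,A'))=\vartheta\cdot\big(\lambda(\varphi(A,A'))-\mu\big),\qquad\|J_\mu(A,A')\|=O(1), \tag{5}$$

where $\vartheta$ lies between two positive absolute constants.

Let $r\le k/2$. A *cut* consists of the nodes with levels in $[\tau,\tau+2r]$ or $[\tau+4k,\tau+4k+2r]$, where $2k+4\le\tau\le4k-4-2r$. There are $\Omega(k/r)$ disjoint cuts, each with $O(rpk)$ nodes.

Removing a cut leaves two sides at distance greater than $2r$. The rows on one side depend only on $A$, and those on the other only on $A'$. The rows in the cut depend on neither.

Suppose that certificates for $J_\mu(A,A)$ and $J_\mu(A',A')$ agree on a cut. Label $J_\mu(A,A')$ with the first certificate on the side of $A$ and with the second elsewhere. No node sees both sides, so every node sees exactly what it sees in one of the two accepted instances. We record the consequence.

**Lemma 3.** *If certificates for $J_\mu(A,A)$ and $J_\mu(A',A')$ agree on a cut, then $J_\mu(A,A')$ is accepted.*

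### 3.2 Analysis for Binary Labels

To exploit Lemma 3, we need many orthogonal matrices that are pairwise far apart.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all large $k$, some set $\mathcal A\subset SO(k)$ of size at least $2^{c_\eta k^2}$ has $\varphi(A,A')\le\eta$ for all distinct $A,A'\in\mathcal A$.*

*Proof.* Put $F(Q)=\sum_j\max\{0,\eta/2-\sigma_j(I+Q)\}$, where the $\sigma_j$ are singular values. If $F(A'^\top A)>0$, then $\varphi(A,A')\le\eta$. The function $F$ is $\sqrt k$-Lipschitz in the Frobenius norm, and $F(Q)=F(Q^\top)$.

We use two standard facts about a Haar-random $Q\in SO(k)$ [24]. First, its mean eigenvalue distribution tends to the uniform distribution on the circle. Hence $\mathbb EF\ge c'_\eta k$ for large $k$. Second, an $L$-Lipschitz function falls at least $u$ below its mean with probability at most $\exp(-cku^2/L^2)$, for an absolute constant $c>0$. Together they give $\Pr(F=0)\le2^{-c_\eta k^2}$.

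Now choose $\mathcal A$ greedily. Each chosen matrix $A'$ excludes the set $\{A:F(A'^\top A)=0\}$, which contains $A'$ and has measure at most $2^{-c_\eta k^2}$. $\square$

Put $\nu=\min\{\kappa,n\}$, $k=\lfloor c_0\sqrt\nu\rfloor$ and $p=\lfloor n/(16k^2)\rfloor$, where $c_0$ is a small absolute constant. Let all blocks of $A$ and $A'$ come from $\mathcal A$. Then $A\ne A'$ implies $\varphi(A,A')\le\eta$. We use two settings of the parameters.

- Take $\eta=\pi/4$ and $\mu=\lambda(\pi/2)$. By (5), $J_\mu(A,A')$ has a negative eigenvalue whenever $A\ne A'$.
- Take $\eta$ small and $\mu=-\lambda(\eta)$. Then every $J_\mu(A,A')$ is positive definite, and its least eigenvalue is $O(\eta^2/k^2)$ whenever $A\ne A'$.

In both settings, $J_\mu(A,A)$ has condition number $O(k^2)$. It thus belongs to $\mathcal P(\kappa)$ if $c_0$ is small enough.

Suppose that a criterion rejects all $J_\mu(A,A')$ with $A\ne A'$, and that each $J_\mu(A,A)$ has a certificate of total length at most $L$. Each such certificate has $O(Lr/k)$ bits on some cut. The position of that cut and its labels can be encoded in $O(Lr/k+rpk)$ bits. By Lemma 3, different matrices $A$ have different encodings. Hence

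$$c_\eta pk^2\le O(Lr/k+rpk).$$

If $r/k$ is below a small constant, this gives $L=\Omega(pk^3/r)=\Omega(n\sqrt\nu/r)$. We arrive at the following theorem.

**Theorem 3.** *There is $c>0$ such that, whenever $\nu=\min\{\kappa,n\}$ is large enough, some planar graph of degree at most 8 with at most $n$ nodes has the following property. Every criterion of radius $r\le c\sqrt\nu$ that separates $\mathcal P(\kappa)$ from the matrices with a negative eigenvalue has total length at least $cn\sqrt\nu/r$.*

*If $\kappa\le n$, the same holds for separating $\mathcal P(\kappa)$ from the positive definite matrices with least eigenvalue below $1/(K\kappa)$. Here $K\ge1$ is any fixed number, and the constants depend on $K$.*

*Remark 2.* The stopping rule based on $\|\hat x-x^*\|\le\|h-J\hat x\|/\lambda_{\min}(J)$, where $x^*=J^{-1}h$, needs a lower bound on $\lambda_{\min}(J)$. The second part shows that certifying this bound within any constant factor is equally expensive, even if $J\succ0$ is known.

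*Remark 3.* Shared coins tossed after the labels are fixed do not help (cf. [25]). If both certificates in Lemma 3 pass with probability at least $3/4$, the combined labels pass with probability at least $1/2$. So Theorem 3 also covers such tests with error probability $1/4$.

### 3.3 Analysis for Real Labels

Conditions such as (2) use real unknowns of unlimited precision, to which counting does not apply. Call a criterion *semialgebraic* if each label is a real vector of prescribed dimension and each test is a finite Boolean combination of polynomial inequalities. The degrees are unrestricted.

Take $p=1$ and $k=\lfloor\sqrt n/4\rfloor$, and put $d=k(k-1)/2$. Identify $\mathbb R^d$ with the skew-symmetric matrices. The Cayley map $X\mapsto A_X=(I+X)^{-1}(I-X)$ is a continuous semialgebraic injection into $SO(k)$.

Suppose that a semialgebraic criterion separates the positive definite matrices from those with a negative eigenvalue, and that some cut carries fewer than $d$ unknowns. We derive a contradiction from two standard facts [26]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is continuous outside the zero set of some nonzero polynomial.

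Choose the factorizations of $A_X$ semialgebraically. For $0<\mu<\lambda(\pi)$, the matrix $J_\mu(A_X,A_X)$ is positive definite. Select a certificate for it semialgebraically in $(X,\mu)$, and let $y(X,\mu)$ be its restriction to the cut. Then $y$ is continuous outside the zero set of a nonzero polynomial $P(X,\mu)$.

Take $\mu_j\uparrow\lambda(\pi)$ such that no $P(\cdot,\mu_j)$ is the zero polynomial. After normalizing coefficients and passing to a subsequence, these polynomials converge to a nonzero polynomial. The limit has no zero on some closed ball $\mathcal B\subset\mathbb R^d$. So $y(\cdot,\mu_j)$ is continuous on $\mathcal B$ for all large $j$.

By the Borsuk–Ulam theorem, $y(\cdot,\mu_j)$ takes the same value at two antipodal points $X,X'$ of $\partial\mathcal B$. Lemma 3 shows that $J_{\mu_j}(A_X,A_{X'})$ is accepted. By compactness, there is $\varepsilon>0$ with $\varphi(A_X,A_{X'})\le\pi-\varepsilon$ for all antipodal pairs. For large $j$ we have $\mu_j>\lambda(\pi-\varepsilon)$, so the accepted matrix has a negative eigenvalue by (5).

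This contradiction shows that each of the $\Omega(k/r)$ disjoint cuts carries at least $d$ unknowns.

**Theorem 4.** *There is $c>0$ such that, for all large $n$, some planar graph of degree at most 8 with at most $n$ nodes has the following property. Every semialgebraic criterion of radius $r\le c\sqrt n$ that separates the positive definite matrices from those with a negative eigenvalue uses at least $cn^{3/2}/r$ real unknowns.*

### 3.4 The Longest Label on General Graphs

Theorem 2 bounds only the total length. We show that its bound per edge cannot hold for every label.

Let $k=2^d$. A *double tree* consists of a left and a right complete binary tree of depth $d$ with adjacent roots. Give the root edge the term $(x_u-x_v)^2$, and give every other edge the term $(x_{\rm child}-x_{\rm parent}/\sqrt2)^2$. The kernel of the sum is spanned by the unit vector with entries $2^{-\text{depth}/2}/\sqrt{2d+2}$.

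All other eigenvalues are at least $g=(2d+2)^{-2}$. To see this, let $x$ vanish at the left root. The norms of consecutive levels differ by at most the norm of the residuals between them. The Cauchy–Schwarz inequality then bounds $g\|x\|^2$ by the form, and the Courant–Fischer theorem gives the claim.

Take double trees $X_1,\dots,X_k,Y_1,\dots,Y_k$, and let $F$ be the matrix of the sum of their forms. Let $\Xi,\Xi'$ be $k\times k$ sign matrices. Join left leaf $j$ of $X_i$ to left leaf $i$ of $Y_j$ with weight $\Xi_{ij}$. Join the corresponding right leaves with weight $-\Xi'_{ij}$. These weights form a symmetric matrix $C$ with $\|C\|=1$. Its compression to $\ker F$ has zero diagonal blocks and off-diagonal block $\sqrt g\,(\Xi-\Xi')/k$.

Put $\varepsilon=g^{3/2}/(6\sqrt k)$ and $\delta=2\varepsilon^2/g=g^2/(18k)$. If $\Xi=\Xi'$, split $x=x_0+x_1$ along $\ker F$ and its orthogonal complement. Then

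$$x^\top(F+\varepsilon C)x\ge\tfrac g2\|x_1\|^2-2\varepsilon\|x_0\|\|x_1\|\ge-\delta\|x\|^2 .$$

If $\Xi$ and $\Xi'$ differ in at least $k^2/4$ entries, then $\|\Xi-\Xi'\|\ge\sqrt k$. In that case $F+\varepsilon C$ has an eigenvalue at most $-\varepsilon\sqrt{g/k}=-3\delta$.

Rescale $F+\varepsilon C+2\delta I$ to unit diagonal. It has condition number $O(kd^4)$ in the first case and a negative eigenvalue in the second. The Gilbert–Varshamov bound supplies $2^{\Omega(k^2)}$ sign matrices that pairwise differ in at least $k^2/4$ entries. By the argument of Lemma 3, their certificates must differ on the $4k$ roots. Some root therefore needs $\Omega(k)$ bits.

**Proposition 1.** *For arbitrarily large $\kappa$, there is a graph of maximum degree 3 on which every criterion of radius one separating $\mathcal P(\kappa)$ from the matrices with a negative eigenvalue needs a label of $\Omega(\kappa/\log^4\kappa)$ bits.*

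## 4 Convergence Criteria for Message-Passing

A criterion might guarantee convergence without establishing positive definiteness. This section shows that doing so saves nothing in the worst case. We say that an algorithm *converges on $J$* if its messages, started from zero, have finite limits for every $h$.

### 4.1 The Updates under Weak Coupling

Here $N(i)$ denotes the set of $j\ne i$ with $J_{ij}\ne0$, and we assume that it is nonempty. Put $R=I-J$, and suppose that

$$\sum_{j\ne i}|J_{ij}|\le3,\qquad|J_{ij}|\le\beta\ \ (i\ne j),\qquad J\preceq\tfrac32I, \tag{6}$$

where $\beta$ is a small absolute constant. All implied constants below are absolute.

Let $s\in[0,1)$ and $a=1-s$. The min-sum-min updates [1, (14)–(16)] can be written as

$$\gamma_{ij}^{(t+1)}=\Big(1-a^2\sum_{v\in N(i)\setminus j}J_{vi}^2\gamma_{vi}^{(t)}\Big)^{-1},$$

$$b_{ij}^{(t+1)}=ah_i+s\hat x_i^{j,(t)}-a\sum_{v\in N(i)\setminus j}J_{vi}\gamma_{vi}^{(t)}b_{vi}^{(t)}. \tag{7}$$

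The linear parameter of a message is $aJ_{ij}\gamma_{ij}b_{ij}$. All quantities vanish at $t=0$. For $t\ge1$, the two estimates on an edge solve

$$\hat x_i^j/\gamma_{ij}+aJ_{ij}\hat x_j^i=b_{ij},\qquad \hat x_j^i/\gamma_{ji}+aJ_{ij}\hat x_i^j=b_{ji}. \tag{8}$$

The case $s=0$ is the min-sum algorithm.

Since $\sum_{v\in N(i)}J_{vi}^2\le3\beta$, the update of $\gamma$ preserves the cube with entries in $[0,2]$. It is $12a^2\beta$-Lipschitz there in the maximum norm. So $\gamma^{(t)}$ tends to a limit $\gamma$, with error at most $2(12a^2\beta)^t$, and $\gamma_{ij}^{(t)}=1+O(a^2\beta)$ for $t\ge1$.

Define $(\Gamma x)_{ij}=x_i$ and $(Bb)_i=-\sum_{v\in N(i)}J_{vi}b_{vi}$, so that $B\Gamma=R$. Solving (8) and substituting in (7) gives

$$b^{(t+1)}=(sI+aN_t)b^{(t)}+a\Gamma h, \tag{9}$$

$$(N_tb)_{ij}=\frac{s(\pi_{ij}-1)}{a}b_{ij}+(1-s\pi_{ij})J_{ij}\gamma_{ji}b_{ji}-\sum_{v\in N(i)}J_{vi}\gamma_{vi}b_{vi}.$$

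Here $\pi_{ij}=\gamma_{ij}/(1-a^2J_{ij}^2\gamma_{ij}\gamma_{ji})=1+O(a^2\beta)$, and the parameters are taken at time $t\ge1$. Let $N$ be the limit of $N_t$. As $b^{(0)}=0$, we may set $N_0=N$.

Use the Euclidean norm on node vectors and the norm $\|b\|^2=\sum_i\max_j|b_{ij}|^2$ on edge vectors. Then $\Gamma$ is an isometry and $\|B\|\le3$. The map $b\mapsto(J_{ij}b_{ji})_{ij}$ has norm at most $\sqrt{3\beta}$, as one sees by bounding each maximum by a sum. Consequently,

$$N=\Gamma B+\Delta,\qquad\|\Delta\|=O(\sqrt\beta),\qquad\|N_t-N\|=O((12\beta)^t). \tag{10}$$

The error $\Delta$ is much larger than the eigenvalues of order $1/k^2$ in Section 3, so we also need an exact identity. Put $(Wx)_{ij}=x_i/\gamma_{ij}+aJ_{ij}x_j$, so that $W=\Gamma+O(\sqrt\beta)$. With the limiting parameters, $b=Wx$ gives $\hat x_i^j=x_i$ in (8). For $h=0$, the update (7) then returns

$$sx_i-a\sum_{v\in N(i)\setminus j}J_{vi}x_v-\Big(1-\frac1{\gamma_{ij}}\Big)x_i=(Wx)_{ij}-a(Jx)_i .$$

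In other words,

$$(I-N)W=\Gamma J. \tag{11}$$

### 4.2 Convergence Analysis

Put $Z=J+BW=I+O(\sqrt\beta)$. By (10) and (11), $(I-\Delta)W=\Gamma Z$, and hence $B(I-\Delta)^{-1}\Gamma Z=Z-J$.

For $|\zeta|\ge1$, the matrix $\zeta I-\Delta$ is invertible. Such a $\zeta$ is therefore an eigenvalue of $N$ exactly when

$$H(\zeta)=\zeta\big(I-B(\zeta I-\Delta)^{-1}\Gamma\big)Z$$

is singular. The resolvent identity gives

$$H(\zeta)=\zeta J+(\zeta-1)B(I-\Delta)^{-1}(I-\Delta/\zeta)^{-1}\Gamma Z=\zeta I-R+(\zeta-1)F(\zeta), \tag{12}$$

where $F$ is analytic and $\|F(\zeta)\|=O(\sqrt\beta)$ on $|\zeta|\ge1$. The perturbation now vanishes at $\zeta=1$.

*Suppose that $J\succ0$.* Every eigenvalue $\xi$ of $R$ lies in $[-\frac12,1)$. For $|\zeta|\ge1$ we have $|\zeta-\xi|\ge(1-\xi)/3$, and so $|\zeta-1|\le4|\zeta-\xi|$. Thus $\|(\zeta-1)(\zeta I-R)^{-1}\|\le4$, and (12) is invertible for small $\beta$.

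It follows that $N$ and $sI+aN$ have spectral radius below one. Since $N_t\to N$, the iteration (9) converges. By (11) its limit is $WJ^{-1}h$, so the estimates tend to $J^{-1}h$.

*Suppose that $J$ has a negative eigenvalue.* Then $R$ has an eigenvalue in $(1,3]$. Choose $\varepsilon>0$ such that $R$ has no eigenvalue in $(1,1+2\varepsilon]$. On the boundary of the region

$$\{\operatorname{Re}\zeta>1+\varepsilon,\ |\zeta|<10\},$$

every eigenvalue $\xi$ of $R$ satisfies $|\zeta-1|\le2|\zeta-\xi|$. Hence $\zeta I-R+u(\zeta-1)F(\zeta)$ is invertible there for all $u\in[0,1]$. At $u=0$ its determinant has a zero in the region. By the argument principle, so does $\det H$. Thus $N$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>1$, and $\chi=s+a\zeta$ satisfies $|\chi|>1$.

We must check that some $h$ excites this mode from the zero initialization. Let $\psi$ be a linear functional of norm one with $\psi N=\zeta\psi$. By (10), $\|\psi\Gamma B\|\ge\frac12$. So some complex unit vector $h$ has $|\psi\Gamma h|\ge\frac16$. For this $h$, (9) gives $\|b^{(t)}\|\le5^t$ and

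$$\lim_{t\to\infty}\chi^{-t}\psi b^{(t)}=a\sum_{t\ge0}\chi^{-t-1}\big(\psi\Gamma h+\psi(N_t-N)b^{(t)}\big)=\frac{\psi\Gamma h}{\zeta-1}+O(\beta).$$

Since $|\zeta|\le\|N\|\le4$, the limit is nonzero for small $\beta$. The messages are therefore unbounded for the real or the imaginary part of $h$.

*Finally, let $s=0$ and replace $J$ by $2I-J$.* This leaves $\gamma^{(t)}$ unchanged and reverses the signs of $N_t$ and $B$. The spectral radius of $N$ is unchanged. The excitation argument used only (10) and $|\zeta|,|\chi|>1$, so it applies to the eigenvalue $-\zeta$.

For the Jacobi-relaxation iteration $x^{(t+1)}=(sI+aR)x^{(t)}+ah$, the same conclusions follow by diagonalizing $R$. We collect them in a lemma.

**Lemma 5.** *There is an absolute $\beta>0$ such that the following holds under (6). If $J\succ0$, the min-sum-min and Jacobi-relaxation algorithms converge on $J$ for every $s\in[0,1)$, and the min-sum and Jacobi algorithms converge on $2I-J$. If $J$ has a negative eigenvalue, each of these algorithms fails to converge on the respective matrix, for every $s\in[0,1)$.*

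### 4.3 Lower Bounds for Convergence Criteria

It remains to bring the matrices of Section 3 into the form (6). Let $C_0\ge2$ be an absolute bound on the absolute row sums of $J_\mu(A,A')$. Replace each node by $D\ge3$ clones, and join clones of equal or adjacent nodes. Let $U$ be the $D\times D$ matrix with all entries $1/D$, and put

$$\tilde J=\frac1{d_0}\Big(I\otimes(I-U)+\frac{J_\mu(A,A')}{C_0}\otimes U\Big),\qquad d_0=1-\frac{1-1/C_0}{D}\ge\frac23 .$$

This matrix has unit diagonal. Its eigenvalues are $1/d_0$ and those of $J_\mu(A,A')/(C_0d_0)$. Its off-diagonal entries have modulus at most $3/(2D)$, and their absolute row sums are at most 3. So (6) holds for a large constant $D$. The new graph has bounded degree and is $O(1)$-layered.

For $0<\mu<\lambda(\pi)$ and large $k$, (5) shows that the spectrum of $\tilde J$ lies in $[-\frac12,\frac32]$. Hence $2I-\tilde J\in\mathcal P(5)$ for all $A$ and $A'$. If $\tilde J\in\mathcal P(\kappa)$ and $\kappa\ge2$, then also $\|I-\tilde J\|\le1-1/\kappa$.

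Give each clone the level of its original. Both $\tilde J$ and $2I-\tilde J$ then have the cut structure used in Lemma 3. Both depend semialgebraically on $J_\mu(A,A')$, and $\tilde J$ satisfies (5). The proofs of Theorem 3 (first setting) and Theorem 4 therefore apply, with $n/D$ in place of $n$ and a smaller $c_0$. By Lemma 5, the instances that those proofs require to be accepted are convergent, and those they require to be rejected are divergent. This proves our last theorem.

**Theorem 5.** *There is $c>0$ such that, whenever $\nu=\min\{\kappa,n\}$ is large enough, each statement below holds on some $O(1)$-layered graph of bounded degree with at most $n$ nodes, for all radii $r\le c\sqrt\nu$.*

*(a) Suppose that a criterion accepts all of $\mathcal P(\kappa)$, and accepts only matrices on which the min-sum-min algorithm converges for some $s\in[0,1)$. Then its total length on $\mathcal P(\kappa)$ is at least $cn\sqrt\nu/r$.*

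*(b) Suppose that a criterion accepts every $J\in\mathcal P(5)$ with $\|I-J\|\le1-1/\kappa$ on which the min-sum algorithm converges, and no $J\in\mathcal P(5)$ on which it fails to converge. Then its total length on the former matrices is at least $cn\sqrt\nu/r$.*

*(c) A semialgebraic criterion that is necessary and sufficient within $\mathcal P(5)$ for convergence of the min-sum algorithm uses at least $cn^{3/2}/r$ real unknowns.*

*Statement (a) also holds for the Jacobi-relaxation algorithm, and (b) and (c) also hold for the Jacobi algorithm.*

*Remark 4.* By (a), Theorems 1 and 2 are worst-case optimal, up to logarithmic factors, as convergence guarantees for these feedback algorithms. Taking $\kappa=n$ and $r=1$ in (b) and (c) gives the last row of Table 1. In particular, the local characterization of the quadratic parameters in [6] has no analogue of comparable size for the full min-sum algorithm.

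## 5 Conclusion

Feedback extends convergence from walk-summable matrices to all positive definite matrices, but the wider guarantee is much harder to confirm locally. Up to logarithmic factors, the worst-case cost is $\sqrt{\min\{\kappa,n\}}$ bits per label on planar and other layered graphs, and $\sqrt{\min\{\kappa,m\}}$ bits per edge on general graphs. For the min-sum algorithm, an exact criterion of constant radius needs $\Omega(\sqrt n)$ bits or semialgebraic unknowns per node in the worst case, even for well-conditioned matrices.

Two questions remain open. On general graphs we have not determined the optimal length of the longest label, although Proposition 1 shows that it can be nearly linear in $\kappa$. For the min-sum algorithm we have proved lower bounds only, and we do not know a criterion that attains them.
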